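\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\begin{document}
\title{A Single-Trial Proof of Privacy-Utility Bounds with Non-zero Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the lower bounds of Zamani, Oechtering and Skoglund on the privacy-utility trade-off with observable private data, including their tightness conditions. The original argument rests on the Strong Functional Representation Lemma, which is proved by analyzing a sampler that selects one term of an infinite random sequence. Here, instead, an arbitrary perfectly private mechanism is modified by a single accept/reject trial. The chain rule then bounds the optimal value in terms of itself, and only the conditional entropy of one binary variable remains to be estimated. The resulting bound is slightly stronger than the original one.
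\end{abstract}

\section{Introduction}
Consider an agent who holds useful data, a random variable (RV) $Y$, which depends on private data $X$. The agent publishes an RV $U$ and wants $I(Y;U)$ to be large while keeping $I(X;U)\leq\epsilon$. The best utility is called $g_\epsilon$ if $U$ must be generated from $Y$ alone, and $h_\epsilon$ if it may be generated from $(X,Y)$.

In \cite{asoodeh}, $g_\epsilon$ is bounded from below by the chord between perfect privacy and full disclosure. In \cite{shkel}, $h_0$ is bounded by means of the Functional Representation Lemma (FRL). In \cite{zos}, Zamani, Oechtering and Skoglund extend both the FRL and the Strong Functional Representation Lemma (SFRL) to non-zero leakage. Their main theorem \cite[Th.~2]{zos} gives three lower bounds on $h_\epsilon$ and conditions for tightness.

The difficult part of that theorem lies in the SFRL, which \cite{zos} quotes from \cite{sfrl}. In \cite{sfrl}, following \cite{harsha,braverman}, the lemma is proved by selecting a point of a Poisson process and bounding the entropy of its index. That estimate is sharpened in \cite{pointwise}. In \cite{optimal} and \cite{functional}, the same process is analyzed through the Mecke equation and Campbell's formula, respectively, followed by a bound on a differential entropy. The asymptotically optimal constant is found in \cite{optimal}.

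The closest work, and the most elementary proof we know of, is that of Hill, Alajaji, Linder and Flamich \cite{ring}. They run rejection sampling on an infinite sequence of trials, design a code for the stopping time, and evaluate its length by Wald's equation. The result is then converted to mutual information by an inequality for the channel simulation divergence \cite[Lemma~IV.1]{goc}.

In the present work, we prove \cite[Th.~2]{zos} from one such trial. The new step is Lemma~\ref{lem:trial}: a trial turns any perfectly private mechanism into another one, so the optimal value satisfies a linear inequality in itself. No infinite sequence, stopping time, point process or differential entropy appears. No representation lemma is assumed, and the only tools are Jensen's inequality and the basic properties of entropy.

\section{System Model and Problem Formulation}
As in \cite{zos}, let $(X,Y)\sim P_{XY}$, where $\mathcal X$ is finite and $\mathcal Y$ is finite or countably infinite. Letters of probability zero are removed, and logarithms are to base $2$. We abbreviate $I=I(X;Y)$, so that $I\leq H(X)<\infty$. The two trade-off functions are
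\begin{align*}
g_\epsilon&=\sup_{\substack{P_{U|Y}:\ X-Y-U,\\ I(X;U)\leq\epsilon}} I(Y;U),\\
h_\epsilon&=\sup_{P_{U|X,Y}:\ I(X;U)\leq\epsilon} I(Y;U),
\end{align*}
where $U$ is discrete. Thus $g_\epsilon\leq h_\epsilon$. We also use the least uncertainty about $Y$ that is compatible with perfect privacy,
\begin{align}\label{eq:rho}
\rho=\inf_{P_{U|X,Y}:\ I(X;U)=0}H(Y|U).
\end{align}
Lemma~\ref{lem:table} shows that $\rho$ is finite, and hence $h_0=H(Y)-\rho$.

\begin{remark}\label{rem:joint}
Any triple of RVs whose first two components have law $P_{XY}$ defines a mechanism, namely the conditional law of the third component given the first two. We may therefore generate the disclosed data first and the useful data afterwards.
\end{remark}

\section{Main Results}
We first derive two upper bounds on $\rho$ and then obtain the theorem by time sharing. The first bound and its strictness are known, see \cite[Th.~6]{shkel}. We prove them with the standard table of independent samples.

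\begin{lemma}\label{lem:table}
We have $\rho\leq H(X)$, and the inequality is strict if $H(X|Y)>0$.
\end{lemma}
\begin{proof}
Draw $Y_x\sim P_{Y|X=x}$ for $x\in\mathcal X$, independently of each other and of $X$. Put $U=(Y_x)_{x\in\mathcal X}$ and $Y=Y_X$. Then $(X,Y)\sim P_{XY}$, $U$ is independent of $X$, and $Y$ is a function of $(X,U)$. Hence
\begin{align*}
\rho\leq H(Y|U)=I(X;Y|U)=H(X)-H(X|Y,U).
\end{align*}
If $H(X|Y)>0$, some letter $y$ has positive probability under two different letters $x_1,x_2$. Some value $u$ of positive probability then has $u_{x_1}=u_{x_2}=y$. Given $(Y,U)=(y,u)$, both $x_1$ and $x_2$ are possible, so $H(X|Y,U)>0$.
\end{proof}

For the second bound we define the trial. Fix a number $M>\max_x 1/P_X(x)$ and let
\begin{align*}
r(x,y)=\frac{P_{Y|X}(y|x)}{P_Y(y)}=\frac{P_{X|Y}(x|y)}{P_X(x)}<M.
\end{align*}
Draw a candidate $Y'\sim P_Y$ and a threshold $T$ uniform on $[0,M]$, independently of each other and of everything else. Put
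\begin{gather*}
A=\{x\in\mathcal X:\ T\leq r(x,Y')\},\\
D=(Y',A),\qquad B=\mathbf 1\{X\in A\}.
\end{gather*}
The discrete RV $D$ lists the candidate and the private letters that would accept it. The bit $B$ tells whether the actual letter does. By the definition of $r$,
\begin{align}\label{eq:trial}
\Prb(B=1,Y'=y\,|\,X=x)=\frac{1}{M}P_{Y|X}(y|x).
\end{align}
Thus every $x$ accepts with the same probability $1/M$, and given $B=1$ the pair $(X,Y')$ has law $P_{XY}$.

\begin{lemma}[Single-trial bound]\label{lem:trial}
We have $\rho\leq M\,H(B|D)$.
\end{lemma}
\begin{proof}
Let $U$ be feasible in \eqref{eq:rho}, with $(Y',T)$ independent of $(X,Y,U)$. Since the acceptance probability does not depend on $x$, the bit $B$ is independent of $(X,Y,U)$. Define
\begin{align*}
\tilde U=(U,D),\qquad
\tilde Y=\begin{cases}Y', & B=1,\\ Y, & B=0.\end{cases}
\end{align*}
Given either value of $B$, the pair $(X,\tilde Y)$ has law $P_{XY}$. Moreover, $\tilde U$ is independent of $X$, because $X$, $U$ and $D$ are mutually independent. By Remark~\ref{rem:joint},
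\begin{align*}
\rho\leq H(\tilde Y|U,D)
&\stackrel{(a)}{\leq} H(B|D)+H(\tilde Y|U,D,B)\\
&\stackrel{(b)}{\leq} H(B|D)+\Big(1-\frac1M\Big)H(Y|U).
\end{align*}
Step (a) uses the chain rule and $H(B|U,D)\leq H(B|D)$. For (b), note that $D$ determines $\tilde Y$ when $B=1$, while
\begin{align*}
H(\tilde Y|U,D,B=0)\leq H(Y|U,B=0)=H(Y|U).
\end{align*}
The infimum over $U$ gives $\rho\leq H(B|D)+(1-1/M)\rho$. Since $\rho$ is finite by Lemma~\ref{lem:table}, the claim follows.
\end{proof}

In the next lemma, the bit $B$ is predicted from the threshold alone. The power law in the proof is a continuous form of the Zipf law used in \cite{sfrl}, see also \cite[Th.~3]{optimal}, and \eqref{eq:jensen} is a standard estimate, cf.\ \cite{pointwise}.

\begin{lemma}\label{lem:bit}
We have
\begin{align*}
M\,H(B|D)\leq I+\log(I+1)+2+\log e.
\end{align*}
\end{lemma}
\begin{proof}
Let $m=I+1$ and $R=r(X,Y)$ with $(X,Y)\sim P_{XY}$. Then $\E\log R=I$ and $\E[1/R]\leq\sum_{x,y}P_X(x)P_Y(y)=1$. Jensen's inequality gives
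\begin{align}\label{eq:jensen}
\E\log(1+R)=I+\E\log(1+1/R)\leq m.
\end{align}
Let $q(t)=\frac1m(1+t)^{-1-1/m}$, which is a decreasing probability density on $[0,\infty)$. We have
\begin{align*}
H(B|D)&\stackrel{(a)}{=}H(B|Y',T)
\stackrel{(b)}{\leq}\E\log\frac{1+q(T)}{q(T)^B}\\
&\stackrel{(c)}{\leq}\E[q(T)]\log e+\E\Big[B\log\frac{1}{q(r(X,Y'))}\Big]\\
&\stackrel{(d)}{\leq}\frac1M\Big(\log e+\E\log\frac1{q(R)}\Big).
\end{align*}
Step (a) holds because $\Prb(B=1|Y',T)=P_X(A)$ depends on $(Y',T)$ only through $D$. Step (b) bounds entropy by cross-entropy, for the prediction that $B=1$ with probability $q(T)/(1+q(T))$. Step (c) uses $\ln(1+q)\leq q$ and the fact that $T\leq r(X,Y')$ when $B=1$. Step (d) uses $\int_0^Mq(t)\,dt\leq1$ and \eqref{eq:trial}. Finally, by \eqref{eq:jensen},
\begin{align*}
\E\log\frac1{q(R)}&=\log m+\Big(1+\frac1m\Big)\E\log(1+R)\\
&\leq\log m+m+1.\qedhere
\end{align*}
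\end{proof}

We can now prove the main theorem of \cite{zos}.

\begin{theorem}[{\cite[Th.~2]{zos}}]\label{th:main}
Let $0\leq\epsilon<I$, $\alpha=\epsilon/H(X)$ and $\beta=\epsilon/I$. Then
\begin{align}\label{eq:main}
h_\epsilon\geq\max\{L_1^\epsilon,L_2^\epsilon,L_3^\epsilon\},
\end{align}
where
\begin{align*}
L_1^\epsilon&=H(Y|X)+\epsilon-H(X|Y),\\
L_2^\epsilon&=H(Y|X)+\epsilon-\alpha H(X|Y)\\
&\quad-(1-\alpha)\big(\log(I+1)+4\big),\\
L_3^\epsilon&=\beta H(Y)+(1-\beta)g_0.
\end{align*}
If $H(X|Y)=0$, then $h_\epsilon=L_1^\epsilon$, so \eqref{eq:main} is an equality. Conversely, if $h_\epsilon=L_1^\epsilon<\infty$, then $H(X|Y)=0$.
\end{theorem}
\begin{proof}
If $H(Y)=\infty$, then $h_\epsilon\geq H(Y)-\rho=\infty=L_1^\epsilon$ and there is nothing more to prove. Assume $H(Y)<\infty$.

Let $U_0$ be independent of $X$. As in \cite[Remark~2]{asoodeh}, we interpolate between $U_0$ and full disclosure. Using an independent coin, publish $U=(1,Y)$ with probability $\beta$ and $U=(0,U_0)$ otherwise. Then $I(X;U)=\beta I=\epsilon$ and $I(Y;U)=\beta H(Y)+(1-\beta)I(Y;U_0)$. The supremum over $U_0$ gives
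\begin{align}
h_\epsilon&\geq\beta H(Y)+(1-\beta)h_0\label{eq:chord}\\
&=H(Y|X)+\epsilon-(1-\beta)(\rho-I).\label{eq:gap}
\end{align}
Since $h_0\geq g_0$, \eqref{eq:chord} yields $L_3^\epsilon$. Lemmas~\ref{lem:table}--\ref{lem:bit} show that $\rho-I\leq\Delta$, where
\begin{align}\label{eq:delta}
\Delta=\min\{H(X|Y),\ \log(I+1)+2+\log e\}.
\end{align}
Hence $h_\epsilon\geq H(Y|X)+\epsilon-\Delta$. As $2+\log e<4$, every convex combination of $H(X|Y)$ and $\log(I+1)+4$ is at least $\Delta$. This yields $L_1^\epsilon$ and $L_2^\epsilon$.

For the tightness claims, every $U$ with $I(X;U)\leq\epsilon$ satisfies
\begin{align}\label{eq:upper}
I(Y;U)\leq I(X;U)+I(Y;U|X)\leq\epsilon+H(Y|X).
\end{align}
If $H(X|Y)=0$, the right-hand side is $L_1^\epsilon$, so $h_\epsilon=L_1^\epsilon$. If $H(X|Y)>0$, Lemma~\ref{lem:table} gives $\rho-I<H(X|Y)$, and \eqref{eq:gap} gives $h_\epsilon>L_1^\epsilon$.
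\end{proof}

\begin{remark}
Finiteness in the converse is implicit in \cite{zos} and cannot be dropped. When $H(Y)=\infty$, both $h_\epsilon$ and $L_1^\epsilon$ are infinite whatever the value of $H(X|Y)$.
\end{remark}

Keeping the factor $1-\beta$ in \eqref{eq:gap} and using \eqref{eq:upper} gives a sharper statement.

\begin{corollary}\label{cor:sharp}
For $0\leq\epsilon<I$ and $\Delta$ as in \eqref{eq:delta},
\begin{align*}
H(Y|X)+\epsilon-\Big(1-\frac{\epsilon}{I}\Big)\Delta\leq h_\epsilon\leq H(Y|X)+\epsilon.
\end{align*}
\end{corollary}

The next example shows that this lower bound can exceed all three bounds in \eqref{eq:main}.

\begin{example}[Binary symmetric channel]
Let $X$ be Bernoulli$(p)$ and let $Y$ be its output through a $BSC(\theta)$, where $p,\theta\in(0,\frac12)$. Then $H(Y)>H(X)$ and $0<H(X|Y)\leq1$, so $\Delta=H(X|Y)$ and $L_2^\epsilon\leq L_1^\epsilon$. The matrix $P_{X|Y}$ is invertible. Under $X-Y-U$, the condition $P_{X|U=u}=P_X$ therefore forces $P_{Y|U=u}=P_Y$, and $g_0=0$. The lower bound of Corollary~\ref{cor:sharp} equals
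\begin{align*}
L_1^\epsilon+\beta H(X|Y)=L_3^\epsilon+(1-\beta)\big(H(Y)-H(X)\big),
\end{align*}
which strictly improves \eqref{eq:main} for every $0<\epsilon<I$.
\end{example}

\subsection*{Special case: $\epsilon=0$}
Theorem~\ref{th:main} does not require $Y$ to be a function of $(X,U)$. The argument nevertheless preserves this property, so it also proves the information inequality of the SFRL \cite[Th.~1]{sfrl} for the present alphabets.

\begin{corollary}
Some discrete RV $U$ satisfies $I(X;U)=0$, $H(Y|X,U)=0$ and $I(X;U|Y)<\log(I+1)+4$.
\end{corollary}
\begin{proof}
Add the constraint $H(Y|X,U)=0$ to \eqref{eq:rho}. The table in Lemma~\ref{lem:table} satisfies it. The modification in Lemma~\ref{lem:trial} preserves it, because $B$ is a function of $(X,D)$. Both lemmas thus hold for the restricted infimum. By Lemma~\ref{lem:bit}, some feasible $U$ has $H(Y|U)<I+\log(I+1)+4$, and for this $U$
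\begin{equation*}
I(X;U|Y)=I(X;Y|U)-I=H(Y|U)-I.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
One bit can be saved in Lemma~\ref{lem:bit}, and hence in \eqref{eq:delta}, by predicting with the density $2q(2t)$ in place of $q(t)$. Given $B=1$ and $(X,Y')$, the variable $2T$ has mean $r(X,Y')$, so step (c) can use the concavity of $-\log q$ instead of its monotonicity. The constant becomes $1+\log e<2.45$, as in \cite[Cor.~2]{ring}. This also covers the refined term in \cite[Remark~3]{zos}. Still smaller constants are obtained in \cite{optimal}.
\end{remark}

\begin{remark}
Repeating the modification of Lemma~\ref{lem:trial} indefinitely gives rejection sampling, and $M\,H(B|D)$ is the cross-entropy computed in the proof of \cite[Th.~1]{ring}. A step-by-step expansion of the entropy of such a sampler is also used, for a converse, in \cite[Sec.~V]{goc}. Comparing with the infimum $\rho$ after one step makes it unnecessary to construct the sampler, to code its stopping time or to apply Wald's equation. Lemma~\ref{lem:bit} then bypasses the channel simulation divergence. The finiteness of $\mathcal X$, assumed in \cite{zos}, ensures that $r$ is bounded and $\rho$ is finite. The Poisson proofs apply to general alphabets as well.
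\end{remark}

\section{Conclusion}
The three lower bounds on $h_\epsilon$ in \cite{zos} and their tightness conditions follow from one time-sharing step and two estimates for perfect privacy. The first estimate comes from a table of independent samples. The second, previously supplied by the SFRL, comes from applying the chain rule to a single accept/reject trial and predicting its outcome from the threshold.

\end{document}
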